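\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LR}{\operatorname{LR}}
\newcommand{\Vs}{V_{\mathrm{seq}}}
\newcommand{\Vg}{V_{\mathrm{greedy}}}
\newcommand{\Vp}{V_{\mathrm{pivot}}}

\title{First-Best Learning and the Price of Truthful Voting\\ in Allocation Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner must allocate or discard one object of unknown common quality. Each agent in a queue has a private signal and can be asked once whether he wants the object. Only an agent who says yes may receive it. Ashlagi, Kang, Koren and Monachou showed that truthful majority voting in batches improves on sequential offers when the prior $\mu$ is below the signal precision $q$, and found no improvement otherwise. We determine the optimum. For every prior and every queue length, we construct a mechanism with an equilibrium that attains the first best exactly, so its error decays exponentially in the number of agents. At most one agent departs from voting his signal. This exception is necessary: if all agents must vote their signals, correctness is at most $\max\{\mu,1-\mu(1-q)^2/q^2\}$. For $\mu<q^2/(q^2+(1-q)^2)$ and a long queue, one batch with a suitable quota is the optimal truthful mechanism, and it approaches this bound. We also prove that greedy batch sizes are optimal among truthful majority mechanisms, and that for $\mu>q$ majority batching can beat sequential offers in equilibrium exactly when $\mu<(3q-1)/(2q)$.
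\end{abstract}

\section{Introduction}

A donated kidney that has been refused several times looks suspect to the next patient on the waiting list. He may refuse it too, whatever his own doctor thinks, and a usable organ can be lost in this way \cite{zhang}.

Ashlagi, Kang, Koren and Monachou \cite{akkm} study this problem for one object that is good with prior probability $\mu$, and agents whose binary signals are accurate with probability $q$. They propose asking agents in batches. When a majority of a batch opts in, the object is raffled among those who did. Their main theorem has two halves. For $\mu<q$, some such mechanism is truthful and reaches the correct decision more often than sequential offering. For $\mu\ge q$, they find no truthful mechanism in their class and no gain. The theorem leaves open how large the gain can be, and whether a different design helps when the prior is high.

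We answer both questions while keeping the restrictions that make the problem difficult. There is no money, each agent answers at most one yes/no question, an agent who says no cannot receive the object, and indifferent agents say no.

Our main finding is that these restrictions cost nothing. For every prior and queue length, the planner can obtain in equilibrium the decision she would take if she saw all the signals. The basic mechanism polls everybody except the head of the queue, tells him the tally, and lets him decide. The polled agents share in the object only at the smallest tally that favors good quality. Each of them therefore evaluates the object in an event where his own signal matters.

The head of the queue usually follows the poll rather than his signal. We show that somebody has to. If every agent must vote his signal, the error stays bounded away from zero, whatever the order of questions, the information disclosed or the allocation rule. We compute this floor and the mechanism that reaches it. The same floor applies to every equilibrium, truthful or not, of batches that decide by a quota. Finally, we return to the majority mechanisms of \cite{akkm} and sharpen both halves of their theorem within that class.

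\smallskip\noindent\textbf{Related literature.}
The model, majority batching, the greedy mechanism and the incentive interval of a majority batch come from \cite{akkm}, which is the closest work. Herding goes back to \cite{banerjee,bhw}. Sgroi \cite{sgroi} proposed letting a group act first so that others can learn from it; see also \cite{noguchi}. In those models every agent can adopt, whereas here the early agents and the later ones compete for one object.

We borrow the logic of pivotal voting from Austen-Smith and Banks \cite{asb} and McLennan \cite{mclennan}. By McLennan's argument, the first best is easy to implement if the object can be raffled among all agents, including those who declined. Our contribution is to attain it when declining is binding. Rewarding an agent according to his effect on the decision is the idea of Clarke \cite{clarke}, and the use of rare events to elicit information without money appears in \cite{gmp}. Non-monotone voting rules arise in \cite{chwe,kw} as a response to conflicting preferences over a public decision.

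Arieli, Koren and Smorodinsky \cite{aks} bound the correctness of symmetric equilibria in large crowdfunding games through the incentive constraint of an agent with a bad signal. Our upper bound applies that idea to adaptive mechanisms with rationing, and the limit computation in Proposition~\ref{prop:majority} parallels theirs. Sato and Shirakawa \cite{ss} design common-value allocation without transfers when there are enough goods for everyone and the designer maximizes the number allocated.

\section{Model}\label{sec:model}

\noindent\textbf{Object and agents.}
We use the environment of \cite{akkm}. The quality is $\omega\in\{G,B\}$, with $\PP(\omega=G)=\mu\in(0,1)$. Agents $1,\dots,I$ have signals $s_i\in\{g,b\}$ that are independent given $\omega$ and match it with probability $q\in(1/2,1)$. The recipient gains $1$ from a good object and loses $1$ from a bad one. Everybody else gets $0$. Put
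\[
\ell=\frac{\mu}{1-\mu},\qquad \rho=\frac{q}{1-q},\qquad r=\frac1\rho .
\]
We write $\PP_\omega$ and $\E_\omega$ for conditioning on the quality. For a nonnegative random variable $W$, let $\LR(W)=\E_GW/\E_BW$, and identify events with their indicators. \emph{Odds} are always odds of $G$ against $B$.

\smallskip\noindent\textbf{Opt-in mechanisms.}
In an \emph{opt-in mechanism}, the planner asks agents to vote yes or no, each at most once. She may ask several at a time, and she may first send each a message from a finite set. Her choices may depend on earlier votes and on her own coins. At the end she discards the object or gives it to an agent who voted yes.

A \emph{situation} is an agent $i$ together with a message he may receive. Fix the strategies of the others and suppose that $i$ votes yes in this situation. Let $\G$ and $\B$ be the probabilities, in states $G$ and $B$, that the situation arises and $i$ gets the object. By conditional independence, they do not depend on $s_i$. If his signal has likelihood ratio $\lambda\in\{\rho,r\}$, his expected gain from voting yes is a positive multiple of $\ell\lambda\G-\B$. As in \cite{akkm}, indifference is resolved by declining. An \emph{equilibrium} is thus a strategy profile such that, in every situation of positive probability,
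\begin{equation}\label{eq:br}
\text{the agent votes yes}\iff \ell\lambda\G>\B .
\end{equation}
In each such situation the agent is \emph{always-yes}, \emph{always-no}, or \emph{truthful} (he votes yes exactly on $g$). Following \cite{akkm}, a mechanism is \emph{incentive-compatible} (IC) if it is an equilibrium for everyone to be truthful in every situation. An IC mechanism is evaluated at that equilibrium.

\smallskip\noindent\textbf{Quota and majority mechanisms.}
A \emph{quota mechanism} asks disjoint batches in turn and makes earlier votes public. Each batch has a size $K$ and a quota $\tau\in[1,K]$, both of which may depend on earlier votes. With $Y$ yes votes, the batch succeeds with probability
\[
\alpha_\tau(Y)=\min\{1,\max\{0,Y-\tau+1\}\}.
\]
For integer $\tau$ this is the rule $Y\ge\tau$; other quotas randomize at one tally. On success, a uniformly chosen yes-voter of the batch gets the object. On failure, the planner moves to another batch or discards the object. The \emph{public odds} of a batch are the equilibrium odds given the history before it.

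A \emph{majority mechanism} always uses odd $K$ and $\tau=(K+1)/2$. These are the batching mechanisms of \cite{akkm}. Sequential offering, $\Vs$, always uses $K=1$.

\smallskip\noindent\textbf{Correctness and the first best.}
Let $A_\omega$ be the probability of allocation in state $\omega$. \emph{Correctness} is
\begin{equation}\label{eq:c}
c=\mu A_G+(1-\mu)(1-A_B)=(1-\mu)(1+\ell A_G-A_B).
\end{equation}
For $\mu>q$ the first agent always accepts under $\Vs$, so $c(\Vs)=\mu$. A planner who sees the whole signal profile $s$ allocates when the posterior odds exceed $1$. She attains the \emph{first best}
\begin{equation}\label{eq:fb}
c_I^*=1-\sum_s\min\{\mu\PP_G(s),(1-\mu)\PP_B(s)\}\ \ge\ 1-\tfrac12\bigl(4q(1-q)\bigr)^{I/2},
\end{equation}
where we bounded each minimum by the geometric mean. No mechanism can exceed $c_I^*$.

\smallskip\noindent\textbf{Discussion of the assumptions.}
The tie-breaking rule makes equilibrium play pure, and our statements about all equilibria refer to this notion. It also closes the right endpoints of the incentive intervals, which \cite{akkm} write as open. For this reason we group $\mu=q$ with the low priors.

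\section{The Price of Truthful Voting}\label{sec:price}

An agent with a bad signal can always imitate one with a good signal. The odds he assigns to an object obtained in this way are lower by the factor $r^2$, and no more. He will therefore decline only if the allocated objects are not too good on average. The next lemma makes this precise. The proofs for this section are in Appendix~\ref{app:price}.

\begin{lemma}\label{lem:cap}
The inequality $\ell A_G\le\rho^2A_B$ holds
\begin{itemize}
\item[(i)] for every IC opt-in mechanism;
\item[(ii)] in every equilibrium of every quota mechanism, provided $\ell\le\rho^2$.
\end{itemize}
If $\ell>\rho^2$, then $A_G=A_B$ in every equilibrium of every quota mechanism.
\end{lemma}

Part (ii) needs an additional argument, because always-yes agents impose no such constraint. We show that they tend to win when the tally is low, so the objects they receive are no better than those of the truthful agents.

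Now rewrite \eqref{eq:c} as
\begin{equation}\label{eq:slack}
c=1-\mu r^2-\mu(1-r^2)(1-A_G)-(1-\mu)(A_B-\ell r^2A_G).
\end{equation}
The inequality of Lemma~\ref{lem:cap} says that the last bracket is nonnegative. If instead $A_G=A_B$ and $\ell>\rho^2$, then $c\le\max\{\mu,1-\mu\}=\mu$. This proves the following bound.

\begin{proposition}\label{prop:bound}
For every $I$, every IC opt-in mechanism and every equilibrium of a quota mechanism has correctness at most $\max\{\mu,1-\mu r^2\}$.
\end{proposition}

\section{Optimal Mechanisms}\label{sec:main}

Two thresholds above $q$ appear in our main result:
\[
q\ <\ \mu^{\mathrm{maj}}=\frac{3q-1}{2q}\ <\ \mu^*=\frac{q^2}{q^2+(1-q)^2}.
\]
The odds of these three priors are $\rho<2\rho-1<\rho^2$. Note that $1-\mu r^2>\mu$ exactly when $\mu<\mu^*$.

\begin{theorem}\label{thm:main}
Let $q\in(1/2,1)$ and $\mu\in(0,1)$.
\begin{itemize}
\item[(i)] For every $I$, some opt-in mechanism has an equilibrium with correctness exactly $c_I^*$. All the agents it asks, except at most one, are truthful.
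\item[(ii)] If $\mu<\mu^*$ and $I$ is large, a single-batch quota mechanism is optimal among all IC opt-in mechanisms. As $I\to\infty$ its correctness tends to $1-\mu r^2$, and it exceeds that of $\Vs$ and of every IC majority mechanism by a margin bounded away from zero. If $\mu\ge\mu^*$, no IC opt-in mechanism and no equilibrium of a quota mechanism improves on $\Vs$.
\item[(iii)] If $\mu\le q$ and the queue is long enough to run it, the greedy mechanism $\Vg^J$ of \cite{akkm} is optimal among IC majority mechanisms with at most $J$ batches. If $\mu>q$ and $I$ is large, some majority mechanism has an equilibrium that improves on $\Vs$ if and only if $\mu<\mu^{\mathrm{maj}}$.
\end{itemize}
\end{theorem}

Section~\ref{sec:quota} finds the optimal IC mechanism, Section~\ref{sec:pivot} attains the first best, and Section~\ref{sec:majority} treats majority rule. The proofs are in Appendix~\ref{app:main}.

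\subsection{Warm up: The Optimal Incentive-compatible Mechanism}\label{sec:quota}

Consider a truthful batch of size $K$ with public odds $x$, and compute $\G$ and $\B$ conditionally on reaching it. By symmetry, the batch succeeds with probability $Kq\G$ in state $G$ and $K(1-q)\B$ in state $B$. Hence \eqref{eq:br} holds for its members if and only if
\begin{equation}\label{eq:ic}
1<x\,\LR(\alpha_\tau(Y))\le\rho^2 .
\end{equation}
Under majority rule, the planner meets the upper constraint by keeping the batch small. She does better by asking everybody and lowering the quota. Good objects are then almost never discarded, while bad ones pass just often enough to deter agents with bad signals.

\begin{proposition}\label{prop:quota}
Suppose that $\ell\rho^I>1$ and $\ell\,(1-(1-q)^I)\le\rho^2(1-q^I)$. Then one batch of size $I$ with a suitable quota is optimal among IC opt-in mechanisms. For $\mu<\mu^*$, these conditions hold for all large $I$, and the optimal correctness tends to $1-\mu r^2$.
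\end{proposition}

\subsection{Attaining the First Best via Pivot Mechanisms}\label{sec:pivot}

To escape Proposition~\ref{prop:bound}, the planner must keep the clearly good objects away from the truthful agents without wasting them. Assume that
\begin{equation}\label{eq:long}
r^{I-1}<\ell\le\rho^{I-1},
\end{equation}
which holds for any prior once the queue is long enough. Let $T$ be the unique integer such that
\[
x_T:=\ell\rho^{2T-(I-1)}\in(1,\rho^2].
\]
Condition \eqref{eq:long} gives $1\le T\le I-1$.

\begin{definition}
The \emph{pivot mechanism} $\Vp$ polls agents $2,\dots,I$ simultaneously. It reports their number $Y$ of yes votes to agent $1$, who then votes. If he votes no, the object is discarded. If he votes yes and $Y\ne T$, he receives it. If he votes yes and $Y=T$, it goes to a uniformly chosen one of the $T+1$ yes-voters.
\end{definition}

\begin{proposition}\label{prop:pivot}
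Assume \eqref{eq:long}.
\begin{itemize}
\item[(i)] $\Vp$ has an equilibrium in which agents $2,\dots,I$ are truthful and the correctness is $c_I^*$.
\item[(ii)] Every equilibrium of $\Vp$ in which the vote of some polled agent depends on his signal has correctness at least $c_{I-1}^*$.
\end{itemize}
\end{proposition}

A polled agent can win only if exactly $T-1$ other polled agents vote yes. In that event the evidence is so balanced that his own signal decides whether he wants the object. Agent $1$ knows the tally and his own signal, so he takes the first-best decision.

The mechanism also nearly respects priority. In the equilibrium of part (i), the object can bypass agent $1$ only if $Y=T$. Since $\PP(Y=T)=(1+x_T)\PP(Y=T,\omega=B)\le(1+\rho^2)(1-c^*_{I-1})$, this is exponentially unlikely.

The construction extends beyond binary signals. Suppose that the signals are independent given $\omega$, but have arbitrary laws that may differ across agents. Let $c^{\mathrm{bit}}$ be the supremum of correctness when agents $2,\dots,I$ obey the planner: each sends one bit computed from his own signal and coins, and she decides from these bits.

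\begin{theorem}\label{thm:general}
For every prior and all conditionally independent signals, some two-round opt-in mechanism has an equilibrium with correctness at least $c^{\mathrm{bit}}$.
\end{theorem}

Relative to simultaneous one-bit reports, incentives thus cost at most one agent. For identically distributed signals whose law depends on $\omega$, Hoeffding's inequality shows that $1-c^{\mathrm{bit}}$ is exponentially small in $I$. In particular, the unbounded signals needed for sequential learning \cite{smith} are not needed here.

\subsection{The Reach of Majority Batching}\label{sec:majority}

For odd $K$, let $\varepsilon_K$ be the probability that a majority of $K$ signals is wrong, and let $\Lambda_K=(1-\varepsilon_K)/\varepsilon_K$. For a majority batch, \eqref{eq:ic} reads $1<x\Lambda_K\le\rho^2$. The sequence $\Lambda_K$ increases from $\Lambda_1=\rho$ to infinity (Lemma~\ref{lem:tail}). For $x\le\rho$, let $\overline K(x)$ be the largest odd $K$ with $x\Lambda_K\le\rho^2$. The mechanism $\Vg^J$ runs up to $J$ batches and uses the size $\overline K(x)$ at public odds $x$.

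It is shown in \cite{akkm} that this size is optimal for a single batch. With several batches, the size also affects the belief passed on after a failure. We show that this effect favors the largest size as well.

\begin{proposition}\label{prop:greedy}
Let $\mu\le q$. For every $J$, the mechanism $\Vg^J$ is IC, and no IC majority mechanism with at most $J$ batches has higher correctness. Moreover, $\sup_Jc(\Vg^J)<1-\mu r^2$.
\end{proposition}

For $\mu>q$, no majority batch is truthful. The second half of the main theorem of \cite{akkm} describes the equilibrium in which everybody opts in, but other equilibria can do better. If some agents always vote yes, the rest face a lower effective quota. The lottery also exposes them to a winner's curse, since a yes vote is more likely to win when few others want the object.

\begin{proposition}\label{prop:majority}
If $q<\mu<\mu^{\mathrm{maj}}$, a single majority batch of large size $K$ has an equilibrium whose correctness tends, as $K\to\infty$, to
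\[
1-\mu\,\frac{1-q}{3q-1}>\mu=c(\Vs).
\]
If $\mu\ge\mu^{\mathrm{maj}}$, every equilibrium of every majority mechanism has correctness at most $\mu$.
\end{proposition}

\section{Numerical Examples}

Take $q=2/3$, so that $\mu^{\mathrm{maj}}=3/4$ and $\mu^*=4/5$.

\smallskip\noindent\textbf{Long queues.}
The table lists limiting errors $1-c$, computed from the formulas above. For the queue length $I=345$ used in \cite{akkm}, bound \eqref{eq:fb} puts the error of $\Vp$ below $10^{-9}$ in every column.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Prior $\mu$ & $0.5$ & $0.7$ & $0.78$ & $0.9$\\
\midrule
Sequential offering & $1/3$ & $0.3$ & $0.22$ & $0.1$\\
Best equilibrium of a quota mechanism & $0.125$ & $0.175$ & $0.195$ & $0.1$\\
Pivot mechanism & $0$ & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{A small majority batch.}
Let $2/3<\mu\le16/23$, that is, $1<\ell r\le8/7$. Consider one batch of three, with one always-yes agent and two truthful ones. A truthful agent has $(\G,\B)=(7/18,8/18)$, and the always-yes agent has $(\G,\B)=(10/27,7/27)$. So \eqref{eq:br} holds. The correctness is $4(1+\mu)/9$, which exceeds $c(\Vs)=\mu$.

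\section{Discussion and Conclusion}

In this model the loss from strategic behavior can be removed entirely. The planner can collect every signal and act on all of them, provided that clearly good objects go to an agent who is free to follow the crowd. Requiring everybody to vote his signal has a price that no queue length removes.

Two cautions apply to the pivot mechanism. First, its polled agents rarely win, so it relies on signals and votes being costless. Some such weakness is unavoidable: by \eqref{eq:agent} below, the probability that a good object goes to an agent in a truthful situation is at most $\rho^2(1-c)$. Second, there are equilibria in which the poll conveys nothing. For $\mu\le1-q$, declining everywhere is an equilibrium of every opt-in mechanism. We leave open the optimal design with costly signals, and the exact value of the best majority equilibrium for $\mu<\mu^{\mathrm{maj}}$.

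\appendix

\section{Proofs for Section~\ref{sec:price}}\label{app:price}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Consider a situation in which agent $i$ is truthful in equilibrium. Let $E$ be the event that it arises and $i$ gets the object. Then $\PP_G(E)=q\G$ and $\PP_B(E)=(1-q)\B$. He declines on $b$, so $\ell r\G\le\B$. Therefore
\begin{equation}\label{eq:agent}
\ell\,\PP_G(E)\le\rho^2\,\PP_B(E).
\end{equation}
He accepts on $g$, so $\PP_G(E)>0$. In an IC mechanism these events partition the event of allocation, up to a null set. Summing gives (i).

Now fix an equilibrium of a quota mechanism, and condition on a batch that is reached with public odds $x$. Suppose that it has $m$ always-yes agents and $k\ge1$ truthful agents. Let $X$ be the number of $g$ signals among the latter. Put $u(X)=\alpha_\tau(m+X)$ and $w(X)=X/(m+X)$, with $w(0)=0$. Both functions are nondecreasing. Given $X$, a truthful agent of this batch gets the object with probability $u(X)w(X)$. Summing \eqref{eq:agent} over these agents gives $x\LR(uw)\le\rho^2$. Two applications of Lemma~\ref{lem:weight} now give
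\begin{equation}\label{eq:chain}
x\le x\LR(u)\le x\LR(uw)\le\rho^2 .
\end{equation}

Suppose that the batch can fail at $X=j$ and can succeed at $X=j'$. Then $m+j<\tau<m+j'+1$, so $j\le j'$. The ratio $\LR(u)$ is an average of the numbers $\rho^{2j'-k}$ over such $j'$. Hence the public odds after a failure satisfy $x\rho^{2j-k}\le x\LR(u)\le\rho^2$. A batch without truthful agents leaves the odds at $x$, whether it succeeds or fails.

If $\ell\le\rho^2$, induction shows that the public odds never exceed $\rho^2$, and neither do the odds given success at any batch. Summing over batches gives (ii). If $\ell>\rho^2$, the first batch with a truthful agent would have $x=\ell$, contrary to \eqref{eq:chain}. So no vote depends on a signal, and $A_G=A_B$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proofs for Section~\ref{sec:quota}}

\begin{proof}[Proof of Proposition~\ref{prop:quota}]
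Let $Y$ count the $g$ signals of all $I$ agents, and put $L(\tau)=\ell\LR(\alpha_\tau(Y))$. This function is continuous on $[1,I]$, and the second hypothesis says that $L(1)\le\rho^2$. Let $t$ be the least positive integer with $\ell\rho^{2t-I}>1$. Then $t\le I$ and $L(t)>1$.

An IC opt-in mechanism must discard the object when $Y=0$. Among all decision rules with this property, the quota $t$ maximizes correctness. If $L(t)\le\rho^2$, it is IC by \eqref{eq:ic} and hence optimal.

Otherwise, choose $\tau\in[1,t)$ with $L(\tau)=\rho^2$. This quota is IC. Let $\theta=\ell\rho^{2\lfloor\tau\rfloor-I}$, so $\theta\le1$ by the choice of $t$. The rule $\alpha_\tau$ allocates when the posterior odds exceed $\theta$ and discards when they are below $\theta$. It therefore maximizes $\ell A_G-\theta A_B$ over all decision rules. Choose $\gamma\in(0,1]$ with $\gamma\theta+(1-\gamma)\rho^2=1$. Then
\[
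\ell A_G-A_B=\gamma(\ell A_G-\theta A_B)+(1-\gamma)(\ell A_G-\rho^2A_B).
\]
The last bracket vanishes for $\alpha_\tau$ and is nonpositive for every IC mechanism, by Lemma~\ref{lem:cap}. By \eqref{eq:c}, the quota $\tau$ is optimal.

Finally, let $\mu<\mu^*$, so that $\ell r^2<1$. Both hypotheses hold for large $I$. As $\tau$ runs from $1$ to $I$, the probability $A_B$ moves continuously from $1-q^I$ to $(1-q)^I$. For large $I$ we can thus choose $\tau_I$ with $A_B=\ell r^2$. The law of large numbers forces $\tau_I/I\to1-q$, and so $A_G\to1$. Then $L(\tau_I)=\rho^2A_G\in(1,\rho^2]$ for large $I$. These mechanisms are IC, and their correctness tends to $1-\mu r^2$. Proposition~\ref{prop:bound} gives the matching upper bound.
\end{proof}

\subsection{Proofs for Section~\ref{sec:pivot}}

\begin{proof}[Proof of Proposition~\ref{prop:pivot}]
Given a tally, agent $1$ wins after a yes vote with a positive probability that does not depend on $\omega$. So at every tally that occurs, \eqref{eq:br} tells him to vote yes exactly when his posterior odds exceed $1$. The object is allocated exactly in that case. If the odds given the tally $T$ are $x>r$, then the odds given this tally and his yes vote are
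\[
w(x)=\begin{cases}x,&x>\rho,\\ \rho x,&r<x\le\rho.\end{cases}
\]

(i) Let the polled agents be truthful. Every tally then occurs, and the decision is first best. Since $x_T\in(1,\rho^2]$, we have $w(x_T)\in(\rho,\rho^2]$. A polled agent who votes yes wins with probability $1/(T+1)$ if exactly $T-1$ other polled agents and agent $1$ vote yes. Otherwise he does not win. Given this event, his odds are $w(x_T)>1$ if his signal is $g$, and $r^2w(x_T)\le1$ if it is $b$. Thus truthful voting satisfies \eqref{eq:br}.

(ii) Let the poll have $k\ge1$ truthful, $m$ always-yes and $z$ always-no agents. A truthful agent wins with positive probability. Hence $1\le T-m\le k$, and the odds given the tally $T$,
\[
x=\ell\rho^{2(T-m)-k}=x_T\rho^{z-m},
\]
exceed $r$.

An always-yes agent with signal $b$ has odds $rw(x)$ given that he wins. So $m\ge1$ implies $w(x)>\rho$. An always-no agent who deviates can win only when the truthful agents have $T-m-1$ good signals. With signal $g$, his odds given that he wins are $\rho\cdot r^2w(x)=rw(x)$. So $z\ge1$ implies $w(x)\le\rho$.

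If $z\ge1$, it follows that $m=0$. But then $x=x_T\rho^z>\rho$ and $w(x)>\rho$, a contradiction. So $z=0$. If $m\ge1$, then $w(x)>\rho$ gives $x_Tr^m=x>1$, which forces $m=1$. Thus $k\ge I-2$, and agent $1$ takes the optimal decision given at least $I-1$ signals.
\end{proof}

\begin{lemma}\label{lem:short}
Theorem~\ref{thm:main}(i) also holds when \eqref{eq:long} fails.
\end{lemma}

\begin{proof}
For $I=1$, offer the object to the only agent. Let $I\ge2$. If $\ell\le r^I$, discarding is first best. If $r^I<\ell\le r^{I-1}$, it is first best to allocate exactly when all signals are $g$. The batch with $K=\tau=I$ does so, and it is IC by \eqref{eq:ic}. If $\ell\ge\rho^I$, it is first best always to allocate, and agent $1$ always accepts an offer.

There remains the case $x:=\ell r^{I-1}\in(1,\rho)$. Here the first best discards exactly when all signals are $b$. Poll agents $2,\dots,I$. Send agent $1$ the message ``low'' if $Y=0$, and also with a small probability $\delta>0$ if $Y=1$. Otherwise send ``high''. If he votes yes, he gets the object. If he votes no and $Y=1$, the sole yes-voter gets it. In all other cases it is discarded.

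Suppose that the poll is truthful. After ``high'', agent $1$ has odds at least $x\rho^2r>1$, so he accepts. After ``low'', the odds before his signal lie in $(1,\rho)$ for small $\delta$, so he is truthful. A polled agent who votes yes wins with probability $\delta$ if all the other $I-1$ signals are $b$, and never otherwise. His odds in that event are $x\rho>1$ on $g$ and $xr<1$ on $b$. So we have an equilibrium, and it discards exactly when all signals are $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first select an optimal obedient scheme, using standard arguments from decentralized detection \cite{tsitsiklis}. Let $f_i^G,f_i^B$ be the densities of $s_i$ with respect to the sum of its two conditional laws. A rule $\psi_i$, with values in $[0,1]$, gives the probability of sending the bit $1$. It matters only through the pair $p_i^\omega=\int\psi_if_i^\omega$, $\omega\in\{G,B\}$. The set of attainable pairs is compact, by weak-$*$ compactness of the set of rules. After relabeling bits, we may restrict to $p_i^G\ge p_i^B$.

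The best correctness for given pairs is $\sum_v\max\{\mu\PP_G(v),(1-\mu)\PP_B(v)\}$, where $v$ ranges over bit profiles. This is continuous in the pairs, so it attains its maximum $c^{\mathrm{bit}}$. Among the maximizers, choose one that minimizes $\sum_i(p_i^G+p_i^B)$. Drop the agents with $p_i^G=0$, since they always send $0$.

The decision rule $d(v)=\one\{\ell\PP_G(v)>\PP_B(v)\}$ is optimal. It is also nondecreasing in each bit. Indeed, $d(0,v_{-i})=1$ implies $\ell\PP_G(v_{-i})>\PP_B(v_{-i})$, because $1-p_i^G\le1-p_i^B$. This in turn implies $d(1,v_{-i})=1$, because $p_i^G\ge p_i^B$ and $p_i^G>0$. Hence
\[
D_i(v_{-i})=d(1,v_{-i})-d(0,v_{-i})\in\{0,1\}.
\]

The mechanism polls the remaining agents and reads yes as $1$. Each yes-voter $i$ with $D_i(v_{-i})=1$ receives the object with probability $1/I$. With the remaining probability, agent $1$ is shown $v$ and offered the object.

Suppose that the others use their selected rules. Agent $i$ then has $\G_i=\E_GD_i/I$ and $\B_i=\E_BD_i/I$. Condition \eqref{eq:br} asks him to vote yes exactly on
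\[
H_i=\{\ell\G_if_i^G>\B_if_i^B\}.
\]
As a function of $\psi_i$, the correctness of $d$ equals a constant plus
\[
(1-\mu)\,I\int\psi_i\,(\ell\G_if_i^G-\B_if_i^B).
\]
By optimality, $\psi_i\ge\one_{H_i}$ almost everywhere, and replacing $\psi_i$ by $\one_{H_i}$ preserves optimality. The replacement also satisfies $p_i^G\ge p_i^B$, since $H_i$ is empty or has the form $\{f_i^G>tf_i^B\}$ with $t\ge0$. Our choice of maximizer now gives $\psi_i=\one_{H_i}$ almost everywhere. So the rules $\one_{H_i}$ generate the selected pairs and satisfy \eqref{eq:br}.

When a polled agent receives the object, $d(v)=1$, so the decision agrees with $d$. Whether agent $1$ is asked depends only on $v$ and the planner's coins. If he is asked, he takes the optimal decision given $(v,s_1)$, which is at least as good as $d(v)$. The correctness is therefore at least $c^{\mathrm{bit}}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:majority}}

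\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
For $x\le\rho$ and $K=\overline K(x)$, Lemma~\ref{lem:tail} gives $x\Lambda_K\ge r^2x\Lambda_{K+2}>1$. A failed truthful majority batch lowers the public odds. So the greedy mechanism is well defined and IC.

\emph{Optimality.} At prior odds $x$, maximizing correctness is the same as minimizing the loss $x(1-A_G)+A_B$. Let $e_J(x)$ be the loss of $\Vg^J$, with $e_0(x)=x$. We prove by induction on $J$ that, on $(0,\rho]$, the function $e_J$ is nondecreasing, satisfies $e_J(x)\le x$, and is the least loss of an IC majority mechanism with at most $J$ batches. The case $J=0$ is clear.

Let $S_K$ be the number of $g$ signals minus the number of $b$ signals in a batch of size $K$. For odd integers $s$, define
\[
F_x(s)=\begin{cases}1,&s>0,\\ e_{J-1}(x\rho^s),&s<0.\end{cases}
\]
Since $\PP_G(S_K=s)=\rho^s\PP_B(S_K=s)$, a first batch of size $K$ followed by $\Vg^{J-1}$ has loss $\E_BF_x(S_K)$. By induction, no IC continuation does better. Also $F_x(s)$ is nondecreasing in both $x$ and $s$, because $e_{J-1}$ is nondecreasing and $e_{J-1}(xr)\le xr\le1$.

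For odd $s<0$, the binomial formula gives $\PP_B(S_K=s+2)\ge r\,\PP_B(S_K=s)$. Consequently,
\[
\PP_B(S_{K+2}\le s)-\PP_B(S_K\le s)=q^2\PP_B(S_K=s+2)-(1-q)^2\PP_B(S_K=s)\ge0 .
\]
It follows that
\[
\E_BF_x(S_K)=1-\sum_{s<0\text{ odd}}\bigl(F_x(s+2)-F_x(s)\bigr)\PP_B(S_K\le s)
\]
is nonincreasing in $K$. The largest IC size, $\overline K(x)$, is therefore the best first batch. Since $\overline K$ is nonincreasing in $x$, the function $e_J$ is nondecreasing. Finally, for $K=\overline K(x)$,
\[
e_J(x)\le\varepsilon_K+x\varepsilon_K<x .
\]
The first inequality uses $e_{J-1}(y)\le y$, and the second uses $x\Lambda_K>1$. So running the batch is also better than stopping at once. This completes the induction.

\emph{The gap.} We claim that the greedy process reaches a batch with $x\Lambda_K<\rho^2$. Suppose not, and follow a history in which every batch fails by one vote. The public odds are $\ell r^j$ for $j=0,1,\dots$, so the sizes satisfy $\Lambda_{K_{j+1}}=\rho\Lambda_{K_j}$. Thus $K_j\to\infty$. With $\sigma>1$ as in Lemma~\ref{lem:tail}, the positive integers $d_j=(K_{j+1}-K_j)/2$ satisfy $\sigma^{d_j}<\rho$. Some value $d$ therefore occurs infinitely often. Taking limits along these indices gives $\sigma^d=\rho$, a contradiction.

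Every batch makes a nonnegative contribution to $A_B-\ell r^2A_G$. The batch just found contributes the same positive amount for all large $J$. By optimality, $c(\Vg^J)$ is nondecreasing in $J$. Now \eqref{eq:slack} gives $\sup_Jc(\Vg^J)<1-\mu r^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:majority}]
The condition $\mu<\mu^{\mathrm{maj}}$ is equivalent to $\ell r<2-r$.

\emph{Impossibility.} Let $\ell r\ge2-r$. Suppose that an equilibrium reaches a batch with a truthful agent $i$, and condition on a first such batch. Its public odds are $\ell$. Let $K$ be its size, and fix the vote of $i$ at yes. In state $B$, let $W$ be the tally and $N$ the number of other truthful agents who vote no.

Switch each of these $N$ votes to yes, independently with probability $1-r$. Since $qr=1-q$, the new tally $W'\ge W$ has the law of the tally in state $G$. If $W>K/2$, then $N\le K-W<W$, and so
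\[
\E[W'\mid W,N]=W+(1-r)N<(2-r)W .
\]
The event $W>K/2$ has positive probability, because $i$ accepts on $g$. By Jensen's inequality,
\[
\G\ge\E\left[\frac{\one\{W>K/2\}}{W'}\right]>\frac1{2-r}\,\E\left[\frac{\one\{W>K/2\}}{W}\right]=\frac{\B}{2-r}.
\]
Hence $\ell r\G>\B$, and $i$ accepts on $b$, a contradiction. So no vote depends on a signal, and $c\le\mu$.

\emph{Construction.} Let $1<\ell r<2-r$. Consider one batch of odd size $K$, with $n$ truthful agents and $K-n$ always-yes agents. Let $N_k$ count the $b$ signals among $k$ signals. For $0\le k\le K-1$, put
\[
\phi_\omega(k)=\E_\omega\left[\frac{K\,\one\{N_k<K/2\}}{K-N_k}\right],\qquad \Delta(k)=\ell r\phi_G(k)-\phi_B(k).
\]
A yes-voter who faces $k$ truthful agents wins with probability $\phi_\omega(k)/K$. So for $1\le n\le K-1$, the profile is an equilibrium if
\begin{equation}\label{eq:mixedbatch}
\Delta(n-1)\le0<\Delta(n)\qquad\text{and}\qquad\ell\rho\,\phi_G(n-1)>\phi_B(n-1).
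\end{equation}

Let $\nu^*=1/(2q)<1$. Suppose that $K\to\infty$ and $k/K\to\nu\in[0,1]$. The integrand defining $\phi_\omega$ is at most $2$, so the law of large numbers gives
\[
\phi_G(k)\to\frac1{1-\nu(1-q)},\qquad
\phi_B(k)\to\begin{cases}1/(1-\nu q),&\nu<\nu^*,\\0,&\nu>\nu^*.\end{cases}
\]
The limit of $\Delta(k)$ is positive for every $\nu>\nu^*$. As $\nu\uparrow\nu^*$, this limit tends to $2\ell r/(2-r)-2<0$. Let $n\le K$ be the largest integer with $\Delta(n-1)\le0$. By these two facts, $n$ exists for large $K$ and $n/K\to\nu^*$. In particular, $n\le K-1$ and $\Delta(n)>0$ for large $K$.

For $k\in\{n-1,n\}$, we have
\[
\phi_G(k)\to\frac2{2-r},\qquad\phi_B(k)=2\PP_B(N_k<K/2)+o(1).
\]
The probabilities for $k=n-1$ and $k=n$ differ by at most the largest atom of $N_{n-1}$, which tends to $0$. Thus $\Delta(n)-\Delta(n-1)\to0$. In view of their signs, both terms tend to $0$. Hence
\[
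\ell\rho\,\phi_G(n-1)-\phi_B(n-1)=\Delta(n-1)+\ell(\rho-r)\phi_G(n-1)
\]
is eventually positive, and \eqref{eq:mixedbatch} holds. Moreover, $A_G\to1$ and $A_B=\PP_B(N_n<K/2)\to\ell r/(2-r)<1$. The correctness tends to $1-\mu r/(2-r)>\mu$, which is the stated limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Part (i) follows from Proposition~\ref{prop:pivot}(i) and Lemma~\ref{lem:short}. Part (iii) follows from Propositions~\ref{prop:greedy} and~\ref{prop:majority}.

For part (ii), the case $\mu\ge\mu^*$ follows from Proposition~\ref{prop:bound}, since $c(\Vs)=\mu$. Let $\mu<\mu^*$. Proposition~\ref{prop:quota} gives optimality and the limit $1-\mu r^2$. It remains to bound the two benchmarks away from this limit, uniformly in $I$.

If $\mu>q$, then $c(\Vs)=\mu<1-\mu r^2$. No majority batch is IC, and discarding without a vote gives only $1-\mu$.

If $\mu\le q$, Proposition~\ref{prop:greedy} bounds all IC majority mechanisms. Under $\Vs$, the signals $s_1=s_2=b$ produce two refusals and leave public odds at most $r$, after which everybody declines. So $1-A_G\ge(1-q)^2$. Lemma~\ref{lem:cap}(ii) and \eqref{eq:slack} then give $c(\Vs)\le1-\mu r^2-\mu(1-r^2)(1-q)^2$. \qed

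\section{Technical Properties}

\begin{lemma}\label{lem:weight}
Let $X$ count the $g$ signals among $k$ signals. Let $u,w\ge0$ be functions of $X$, with $w$ nondecreasing and $\E_B[uw]>0$. Then $\LR(u)\le\LR(uw)$.
\end{lemma}

\begin{proof}
Let $Q$ be the probability measure proportional to $u\,d\PP_B$, and let $R=\rho^{2X-k}$. Then $\LR(u)=\E_QR$ and $\LR(uw)=\E_Q[Rw]/\E_Qw$. The claim holds because two nondecreasing functions of $X$ have nonnegative covariance.
\end{proof}

The upper bound in the next lemma is a form of the overlap lemma of \cite{akkm}. We include a short proof.

\begin{lemma}\label{lem:tail}
Let $\sigma=1/(4q(1-q))>1$. For odd $K$, we have $\sigma<\Lambda_{K+2}/\Lambda_K\le\rho^2$. The ratio tends to $\sigma$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Conditioning on the first $2k+1$ signals gives
\[
\delta_k:=\varepsilon_{2k+1}-\varepsilon_{2k+3}=(2q-1)\binom{2k+1}{k}\bigl(q(1-q)\bigr)^{k+1},
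\qquad\frac{\delta_{k+1}}{\delta_k}=\frac1\sigma\cdot\frac{2k+3}{2k+4}.
\]
Since $\varepsilon_K\to0$, we have $\varepsilon_{2k+1}=\sum_{j\ge k}\delta_j$. So $\varepsilon_K/\varepsilon_{K+2}$ exceeds $\sigma$ and tends to $\sigma$. Also $(1-\varepsilon_{K+2})/(1-\varepsilon_K)$ exceeds $1$ and tends to $1$. This proves the lower bound and the limit.

For the upper bound, let $X$ count the $g$ signals among $K+2$ signals, and let $X'$ count those among the first $K$. Let $M=\{X\ge(K+3)/2\}$, and let $E$ be the event that the last two signals are $g$. The probability of $E$ given $X$ is nondecreasing in $X$ and is the same in both states. Applying Lemma~\ref{lem:weight} twice,
\[
\Lambda_{K+2}=\LR(M)\le\LR(M\cap E)=\rho^2\LR\bigl(X'\ge\tfrac{K-1}2\bigr)\le\rho^2\LR\bigl(X'\ge\tfrac{K+1}2\bigr)=\rho^2\Lambda_K .\qedhere
\]
\end{proof}

\end{document}
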